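# The Cost in Catastrophes of Learning a Conservative Safety Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to explore safely in reinforcement learning (RL) is to draw $N$ actions from the policy and execute the one that a learned safety critic rates least dangerous. The critic must then be learned from the actions it lets through, and its errors are paid for in catastrophes. We determine this cost when all that is known is that a class $\mathcal F$ contains one conservative critic, which rates the initial risk at most $p$. Under deterministic dynamics, the policy's true failure probability is such a critic. Under stochastic dynamics, we require conservatism in the $N$-th moment. For $|\mathcal F|\ge(32N/p)^4$, the minimax expected number of failures in $K$ episodes is, up to universal constants,

$$\min\left\{Kp,\;\; Kp^N+\frac{N\log|\mathcal F|}{\log\big(e+N\log|\mathcal F|/(Kp^N)\big)}\right\}.$$

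The bound is independent of the horizon and of the state and action spaces. It needs no Bellman completeness, coverage, or eluder dimension. In particular, logarithmically many samples per step reduce the expected *total* number of failures to at most $1+5\log|\mathcal F|/\log(1/p)$.

## 1 Introduction

A robot that learns by trial and error pays for some of its errors with its hardware. If its only safety signal is the catastrophe itself, a few catastrophes are unavoidable. We would like to know how few.

Bharadhwaj et al. (2021) proposed Conservative Safety Critics (CSC) for this setting. CSC trains a critic to overestimate the probability of failure. At each step, its implementation draws 100 actions from the policy and executes the one with the smallest critic value. Their analysis concerns the policy before this selection, and states a tabular bound of $\mathcal O(\sqrt{|\mathcal S||\mathcal A|T})$ failures in $T$ transitions. They attribute the early failures in their experiments to function approximation error, which the analysis leaves out.

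We ask about the filter that is actually run: **how many catastrophes does it take to learn the critic behind a best-of-$N$ filter?** The question involves off-policy learning, because the critic describes the unfiltered policy while the data come from the filtered one. The likelihood ratio between the two can grow exponentially with the horizon. Moreover, a wrongly rejected action produces no data to correct the mistake.

Our contribution is an answer that is tight up to constants. We give an algorithm that keeps the selection rule of CSC and filters with a weighted average of candidate critics. A known conservative critic guarantees at most $Kp^N$ expected failures. Our algorithm guarantees at most $(2N+1)\log|\mathcal F|$ more, for every $K$. Tuning one threshold gives the second term of the minimum in the abstract, and we prove a matching lower bound for all learners.

## 2 Preliminaries

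**Episodes with a binary failure signal.** We consider an MDP with measurable state and action spaces and an unknown transition kernel $P$. Each episode reaches a terminal state $s$ within $H<\infty$ steps. The agent then observes $C(s)=1$ (*failure*) or $C(s)=0$. The time step may be part of the state. The initial state $s^k$ of episode $k$ is chosen by an adversary who sees the past. We write $\mathrm{Reg}_C(K)$ for the number of failures in $K$ episodes.

Actions are proposed by a known policy $\pi$. If the policy is updated between episodes, we regard its parameters as part of the state. We write $Q_C^\pi(s,a)$ for the probability of failure after taking $a$ in $s$ and then following $\pi$.

**Conservative critics.** A *critic* is a function $f(s,a)\in[0,1]$. Put $V_f(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ at non-terminal states and $V_f(s)=C(s)$ at terminal ones. We call $f$ **$N$-conservative** if

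$$\mathbb E_{s'\sim P(\cdot|s,a)}\big[V_f(s')^N\big]\le f(s,a)^N\qquad\text{for all }(s,a).\tag{1}$$

For $N=1$ this is the usual Bellman inequality, which implies $f\ge Q_C^\pi$. It is also the supermartingale condition of stochastic barrier certificates (Prajna et al., 2007). By Jensen's inequality, every $N$-conservative critic is 1-conservative.

Under deterministic dynamics, condition (1) does not depend on $N$, and $Q_C^\pi$ satisfies it. Under stochastic dynamics, backward induction with equality in (1) gives the least $N$-conservative critic.

Our only assumption is that a given finite class $\mathcal F$ contains an $N$-conservative critic. Its other members are arbitrary. From now on $N\ge2$, and logarithms are natural.

## 3 The Weighted-Critic Framework

We maintain a weight $x_f\ge0$ for each $f\in\mathcal F$ and define

$$W=\sum_f x_f,\qquad \bar Q=\frac1W\sum_f x_f\,f,\qquad \bar V=\frac1W\sum_f x_f\,V_f.\tag{2}$$

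The algorithm has one parameter, a threshold $\epsilon\in(0,1]$. Throughout, $c=2+1/N$, so that $cN=2N+1$.

**Learning the safety critic.** After a transition $(s,a,s')$, put

$$y=\bar Q(s,a),\qquad z=\max\{y,\epsilon\},\qquad m=\frac{c\,z^N}{y^{N-1}}-y.$$

Each critic is charged its observed violation of (1), suitably scaled:

$$\ell_f=\frac{V_f(s')^N-f(s,a)^N}{N\,f(s,a)^{N-1}\,\big(f(s,a)+m\big)}.\tag{3}$$

If $f(s,a)=0$, we set $\ell_f=0$ when $V_f(s')=0$, and $\ell_f=\infty$ otherwise. Critics of weight zero are discarded. If $y=0$, this convention covers every remaining critic and $m$ is not needed.

A critic that calls everything fatal never violates (1), and is useless as a filter. We therefore also charge each critic for the risk it announces at the start of an episode.

> **Algorithm 1: Best-of-$N$ filtering with a weighted critic**
>
> 1. Set $x_f\leftarrow1/|\mathcal F|$ for all $f$. In each episode, run lines 2–5.
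> 2. Observe the initial state $s$. Set $x_f\leftarrow x_f\exp\big(-(V_f(s)/\epsilon)^N/(2N+1)\big)$.
> 3. Draw $a_1,\dots,a_N\sim\pi(\cdot|s)$ independently. Execute a draw $a$ that minimizes $\bar Q(s,a)$.
> 4. Observe $s'$. Set $x_f\leftarrow x_f\,e^{-\ell_f}$.
> 5. Set $s\leftarrow s'$. If $s$ is not terminal, return to line 3.

**Executing rollouts.** Line 3 is the rule implemented in CSC, with no exploratory actions added. The analysis uses it only through the inequality $\mathbb E_a[\bar Q(s,a)^N]\le\bar V(s)^N$. Any action distribution obeying this one linear constraint may be used instead, such as the one with the largest estimated task advantage.

## 4 Theoretical Analysis

We first state two lemmas, one for the choice of action and one for the transition. Together they give the upper bound. All proofs are in Appendix A.

**Notation.** Let $\varphi(u)=u$ for $0\le u\le1$ and $\varphi(u)=1+\log u$ for $u>1$. This function is increasing and concave, and $\varphi(u)\le u$. Put $G(y)=\varphi\big((y/\epsilon)^N\big)$, so that $G(0)=0$ and $G(1)=1+N\log(1/\epsilon)$.

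**Lemma 1.** *Conditionally on the past, the action chosen in line 3 satisfies $\mathbb E[\bar Q(s,a)^N]\le\bar V(s)^N$ and $\mathbb E[G(\bar Q(s,a))]\le G(\bar V(s))$.*

Suppose we filter with a known $N$-conservative critic $f$. By Lemma 1 and (1), $V_f^N$ is a supermartingale, so an episode fails with probability at most $V_f(s^k)^N$. For two choices on a known graph, this passage from $p$ to $p^2$ is due to Georgakopoulos et al. (2022).

The average $\bar Q$ need not be conservative. The next lemma, which is the main technical step, shows that any rise in its risk estimate is paid for by a loss of total weight.

**Lemma 2.** *Let $W,\bar Q$ be computed before an execution of line 4, and $W',\bar V'$ after it. If $W'>0$, then*

$$G(\bar V'(s'))+(2N+1)\log W'\le G(\bar Q(s,a))+(2N+1)\log W.$$

This holds for every class and every next state. It has no error term, so nothing accumulates over a long episode.

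**Theorem 1 (Cumulative failures).** *For every $N$-conservative $f\in\mathcal F$ and every $K$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_C(K)\le\frac{\mathbb E\sum_{k=1}^K\big(V_f(s^k)/\epsilon\big)^N+(2N+1)\log|\mathcal F|}{1+N\log(1/\epsilon)}.\tag{4}$$

*Suppose that $V_f(s^k)\le p$ for all $k$, where $0<p<1$.*

*(a) If $\epsilon=1$, then $\mathbb E\,\mathrm{Reg}_C(K)\le Kp^N+(2N+1)\log|\mathcal F|$.*

*(b) If $\epsilon=\sqrt p$ and $N\ge2\log K/\log(1/p)$, then $\mathbb E\,\mathrm{Reg}_C(K)\le1+5\log|\mathcal F|/\log(1/p)$.*

To state optimality, call an environment *admissible* if some $f\in\mathcal F$ is $N$-conservative and has $V_f\le p$ at every initial state. Define

$$M(K,N,p,n)=\sup_{\mathcal S,\mathcal A,\pi,\,|\mathcal F|\le n}\ \ \inf_{\text{learners}}\ \ \sup_{\text{admissible environments}}\mathbb E\,\mathrm{Reg}_C(K).$$

The learners here may be randomized and may execute any action, whether or not it was drawn from $\pi$.

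**Theorem 2 (Minimax number of failures).** *Let $0<p<1$, $K\ge1$, $n\ge(32N/p)^4$ and $L=\log n$. Put*

$$\lambda=\log\Big(e+\frac{NL}{Kp^N}\Big),\qquad D=\min\Big\{Kp,\ Kp^N+\frac{NL}{\lambda}\Big\}.$$

*Then $D/129\le M(K,N,p,n)\le3D$. The upper bound holds for every $n$.*

The term $Kp$ is attained by running $\pi$ unfiltered, and the other term by Algorithm 1. Taking $p$ small and $Kp^N$ a small constant multiple of $NL$ gives $M-Kp^N=\Omega(NL)$. The additive cost in Theorem 1(a) therefore has the right order. The lower bound uses episodes of two steps, so longer episodes are harder by at most a constant factor.

The upper bounds extend to infinite classes.

**Corollary 1.** *Suppose $H$ is known and the time step is part of the state. Let $\mathcal F$ contain an $N$-conservative critic with initial values at most $p$, and let $\mathcal F$ have a sup-norm net of radius $p/(2HN)$ and size $n$. Then, for each $\epsilon\in(0,1]$, Algorithm 1 run on a shifted copy of the net satisfies*

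$$\mathbb E\,\mathrm{Reg}_C(K)\le\frac{eK(p/\epsilon)^N+(2N+1)\log n}{1+N\log(1/\epsilon)}.$$

For a class that is 1-Lipschitz in a parameter from the unit ball of $\mathbb R^d$, we have $\log n=\mathcal O(d\log(HN/p))$.

A filter that knows the exact critic may fail much less often than $p^N$. One might hope to compete with its actual failure rate at a cost logarithmic in $|\mathcal F|$. A variant of the standard hidden-path construction (see Krishnamurthy et al., 2016) rules this out.

**Theorem 3 (The actual failure rate is exponentially harder to match).** *For every $H$ divisible by 8, there is a family of deterministic environments, and a class of at most $2^H$ critics containing $Q_C^\pi$ for each of them, with two properties. The best-of-2 filter that uses $Q_C^\pi$ fails with probability at most $e^{-H/32}$. For every learner and every $K\le\frac12e^{H/32}$, some environment in the family has $\mathbb E\,\mathrm{Reg}_C(K)\ge K/2$.*

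## 5 Examples

The following examples are analytical. We report no experiments.

**One hundred samples.** Let the dynamics be deterministic and let $Q_C^\pi\in\mathcal F$. Suppose $\pi$ fails with probability at most $1/2$ from each initial state. With $N=100$, as in CSC, inequality (4) with $\epsilon=2^{-1/2}$ gives at most $1+6\log|\mathcal F|$ expected failures in the first $10^{15}$ episodes.

**Walking near a cliff.** Let a position evolve as $u'=u+a+\xi$, with failure when $u'\le0$ and a safe stop after $H$ steps. The policy draws $a\sim\mathcal N(b,\sigma_a^2)$ with $b>0$, and the disturbance is $\xi\sim\mathcal N(0,\sigma_e^2)$. Put

$$\beta=\frac{2b}{\sigma_a^2+N\sigma_e^2},\qquad f(u,a)=\min\big\{1,\ e^{-\beta(u+a)+N\beta^2\sigma_e^2/2}\big\}.$$

The Gaussian moment generating function gives $V_f(u)\le\min\{1,e^{-\beta u}\}$, and then gives (1). The certified failure probability is

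$$V_f(u)^N\le\exp\Big(-\frac{2bu}{\sigma_a^2/N+\sigma_e^2}\Big).$$

This is the classical ruin bound, with the variance of the policy divided by $N$ and the variance of the environment unchanged.

**Overestimation alone is not enough.** If the environment causes a failure with probability $p$ whatever the agent does, the exact critic has initial value $p$ and no filter helps. Stochastic dynamics therefore require more than 1-conservatism.

Even under deterministic dynamics, the pointwise bound $f\ge Q_C^\pi$ does not suffice. Let the first action be irrelevant, and let one of two equally likely second actions be fatal. Which one is fatal depends arbitrarily on the initial state, which never repeats. The critic equal to $1/2$ at the first step and $1$ at the second overestimates $Q_C^\pi$. Yet every learner can be made to fail half of the time.

## 6 Related Work

We group earlier work under three headings.

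**Filtering with a given critic.** The filter and the failure model come from Bharadhwaj et al. (2021), who build on conservative Q-learning (Kumar et al., 2020). Ghasemipour et al. (2021) study the Bellman operator of best-of-$N$ selection, and Bhandari et al. (2026) give conditions under which stepwise selection improves on the proposal policy. Rohatgi et al. (2025) show how errors in a fixed value function compound under action-level rejection sampling. Lemma 1 is an elementary extension of the two-choice bound of Georgakopoulos et al. (2022). These works do not count the failures spent on learning the critic.

**Safety from binary feedback.** Castellano et al. (2023) bound exposure to unsafe actions in bandits and finite MDPs, with bounds that grow with the size of the problem. Bennett et al. (2023) allow function approximation and use an offline oracle that labels actions as safe or unsafe. Our learner has no oracle, and its cost depends on the class only through $\log|\mathcal F|$.

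**Learning with a class of value functions.** Guarantees for online RL commonly assume completeness together with a bounded eluder-type dimension or coverability (Jin et al., 2021; Xie et al., 2023). The nearly horizon-free bounds of Wang et al. (2024) use a realizable class of models and an eluder dimension. These results compete with an optimal policy, which Theorem 3 shows to be too expensive under our assumption.

Closest in its assumptions is the work of Zhou et al. (2025). They learn KL-regularized policies in deterministic MDPs from a class that realizes the return distribution of a reference policy. Our result covers stochastic dynamics, needs only an inequality, and is free of the horizon. In one-step problems, the benchmark resembles the smoothed regret of Zhu and Mineiro (2022).

Algorithm 1 draws on exponential weights (Littlestone and Warmuth, 1994), the optimistic initial-value term of Zhang (2022), and the use of Bellman inequalities in approximate linear programming (de Farias and Van Roy, 2003). To our knowledge, the loss (3), Lemma 2, and Theorems 1 and 2 are new.

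## 7 Discussion, Limitations, and Conclusion

One conservative critic in the class is enough to learn a best-of-$N$ safety filter from the filter's own data. The worst-case cost above the certified level $Kp^N$ is $\Theta(N\log|\mathcal F|)$ catastrophes, at every horizon of at least two. Conservatism and optimism play different roles here. The target critic must overestimate risk, while the learner favors the critics that announce the least risk.

Our bounds concern the expected total number of failures. They give no guarantee for each episode separately, or for task reward. Under stochastic dynamics, (1) becomes stronger as $N$ grows, so the best available $p$ depends on $N$. Algorithm 1 enumerates the class and evaluates $V_f$ exactly, and we make no claim about the gradient-based critic update of CSC. Whether an efficient method attains the same bound for large parametric classes remains open.

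## References

- A. Bennett, D. Misra, N. Kallus. Provable safe reinforcement learning with binary feedback. *AISTATS*, 2023.
- J. Bhandari et al. On turn-level best-of-N sampling for scaling LLM agents. arXiv:2611.06868, 2026.
- H. Bharadhwaj, A. Kumar, N. Rhinehart, S. Levine, F. Shkurti, A. Garg. Conservative safety critics for exploration. *ICLR*, 2021.
- A. Castellano, H. Min, J. A. Bazerque, E. Mallada. Learning to act safely with limited exposure and almost sure certainty. *IEEE Trans. Automatic Control*, 2023.
- D. P. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- A. Georgakopoulos, J. Haslegrave, T. Sauerwald, J. Sylvester. The power of two choices for random walks. *Combinatorics, Probability and Computing*, 2022.
- S. K. S. Ghasemipour, D. Schuurmans, S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. *ICML*, 2021.
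- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- S. Prajna, A. Jadbabaie, G. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automatic Control*, 2007.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
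- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Mathematics of Data Science*, 2022.
- J. P. Zhou et al. Q♯: Provably optimal distributional RL for LLM post-training. 2025.
- Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. *ICML*, 2022.

## A Appendix

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** We have $\min_i\bar Q(s,a_i)^N\le\prod_i\bar Q(s,a_i)$. By independence, the product has mean $\bar V(s)^N$. The second claim follows from Jensen's inequality, since $\varphi$ is concave and increasing. ∎

**Proof of Lemma 2.** Sums run over critics of positive weight. Write $w_f=x_f/W$, $y_f=f(s,a)$ and $y'_f=V_f(s')$. Then

$$y=\sum_fw_fy_f,\qquad R:=\frac{W'}W=\sum_fw_fe^{-\ell_f},\qquad y':=\bar V'(s')=\frac1R\sum_fw_fe^{-\ell_f}y'_f.$$

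If $y=0$, then $R\le1$ and $y'=0$, and the claim holds. Assume $y>0$. We will compare the class with a single critic whose value is $y$.

*Step 1: Rescaling.* It suffices to prove

$$cN\log R\le(y/z)^N-\varphi\big((y'/z)^N\big).\tag{5}$$

If $y\le\epsilon$, then $z=\epsilon$ and (5) is the lemma itself. If $y>\epsilon$, then $z=y$. Since $u\varphi'(u)\le1$, we have $\varphi(\alpha u)\le\varphi(u)+\log\alpha$ for $\alpha\ge1$. Taking $\alpha=(y/\epsilon)^N$ gives $G(y')-G(y)\le\varphi((y'/y)^N)-1$. So (5) implies the lemma in this case too.

Dividing $y_f,y'_f,y,y',m$ and $z$ by $z$ changes neither (3) nor (5). We may therefore take $z=1$, provided we allow $y_f$ and $y'_f$ to be arbitrary nonnegative numbers. Then

$$0<y\le1,\qquad y^{N-1}(y+m)=c,\qquad m\ge c-1.$$

*Step 2: Maximizing over the next values.* For $\kappa,\mu>0$, define

$$U_\kappa(\mu)=\max_{v\ge0}\ (v+\mu)\,e^{-v^N/(N\kappa)}.$$

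The logarithm of the maximand is strictly concave in $v$. The maximizer $v=v_\kappa(\mu)$ is the positive root of $v^{N-1}(v+\mu)=\kappa$. Implicit differentiation gives $dv/d\mu=-v/(Nv+(N-1)\mu)$, and the envelope theorem gives $U'_\kappa=e^{-v^N/(N\kappa)}$. Hence

$$U_\kappa=(v_\kappa+\mu)\,U'_\kappa,\qquad U''_\kappa=\rho_\mu(v_\kappa)\,U'_\kappa,\tag{6}$$

where, with $\sigma=1-1/N$,

$$\rho_\mu(v)=\frac{v}{(v+\mu)(Nv+(N-1)\mu)}=\frac1{v+\mu}-\frac{\sigma}{v+\sigma\mu}.$$

For $\kappa=0$, put $U_0(\mu)=\mu$ and $v_0=0$. These also satisfy (6).

Let $\kappa_f=y_f^{N-1}(y_f+m)$, so that $v_{\kappa_f}(m)=y_f$. Note also that $v_c(m)=y$. Define

$$b_f=\frac{w_f}{U'_{\kappa_f}(m)},\qquad A(\mu)=\sum_fb_fU_{\kappa_f}(\mu),\qquad B(\mu)=\frac{U_c(\mu)}{U'_c(m)}.$$

Then $A(m)=B(m)=y+m$ and $A'(m)=B'(m)=1$.

For $y_f>0$, equation (3) says that $w_fe^{-\ell_f}=b_f\,e^{-(y'_f)^N/(N\kappa_f)}$. It follows that $w_fe^{-\ell_f}(y'_f+\mu)\le b_fU_{\kappa_f}(\mu)$. By our convention, the same inequality holds when $y_f=0$. Summing over $f$ gives

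$$R\,(y'+\mu)\le A(\mu)\qquad\text{for all }\mu>0.\tag{7}$$

*Step 3: $A\le B$ on $[c-1,\infty)$.* Fix $\mu\ge c-1$ and put $u=v_c(\mu)$. The equation $u^{N-1}(u+\mu)=c$ gives $u\le1$. Also

$$\sigma(c-1)^2=\frac{N^3+N^2-N-1}{N^3}\ge1$$

because $N\ge2$. Therefore $u\le\sqrt\sigma\,\mu$.

The derivatives of $\rho=\rho_\mu$ in $v$ satisfy

$$\rho'(v)=\frac{\sigma}{(v+\sigma\mu)^2}-\frac1{(v+\mu)^2},\qquad \rho''(v)=\frac2{(v+\mu)^3}-\frac{2\sigma}{(v+\sigma\mu)^3}\le-\frac{2\rho'(v)}{v+\mu}.$$

Thus $\rho$ is increasing and concave on $[0,\sqrt\sigma\mu]$, and decreasing afterwards. Its tangent at $u$ has nonnegative slope, and so lies above $\rho$ on the whole half-line:

$$\rho(v)\le\rho(u)+\rho'(u)(v-u)\qquad\text{for all }v\ge0.$$

Apply this at $v=v_{\kappa_f}(\mu)$, multiply by $b_fU'_{\kappa_f}(\mu)>0$, and sum over $f$. By (6),

$$A''\le\rho(u)A'+\rho'(u)\big(A-(u+\mu)A'\big).$$

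Let $Z=AB'-A'B$. By (6), we have $B=(u+\mu)B'$ and $B''=\rho(u)B'$. Hence $Z=B'\big(A-(u+\mu)A'\big)$, and

$$Z'=AB''-A''B\ \ge\ \gamma(\mu)\,Z,\qquad\text{where }\gamma(\mu)=\rho(u)-(u+\mu)\rho'(u).$$

The function $\gamma$ is continuous, so $Z(\mu)\exp(-\int_m^\mu\gamma)$ is nondecreasing on $[c-1,\infty)$. It vanishes at $m$. Therefore $Z\le0$ to the left of $m$, and $Z\ge0$ to the right. Since $(A/B)'=-Z/B^2$, the ratio $A/B$ is largest at $m$, where it equals 1.

*Step 4: Choosing $\mu$.* For $t\in(0,1]$, take $\mu=c/t^{N-1}-t\ge c-1$, so that $v_c(\mu)=t$. By (7) and Step 3,

$$R\le\frac{t+\mu}{y'+\mu}\,\exp\Big(\frac{y^N-t^N}{cN}\Big).$$

If $0<y'\le1$, the choice $t=y'$ gives (5). If $y'=0$, let $t\to0$. If $y'>1$, take $t=1$, so that $\mu=c-1$. The weighted AM–GM inequality gives $(y'+c-1)/c\ge(y')^{1/c}$. Hence $cN\log R\le y^N-1-N\log y'$, which is (5). ∎

### A.2 Proofs of the theorems and the corollary

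**Proof of Theorem 1.** Fix an $N$-conservative $f\in\mathcal F$. If $f(s,a)=0$, then (1) gives $\ell_f=0$ almost surely. Otherwise, the denominator in (3) is positive and is determined before $s'$ is drawn. Then $\ell_f\ge-1/N$, and its conditional mean is at most 0 by (1). Each $\ell_f$ is therefore integrable with nonpositive mean. In particular, $W\ge x_f>0$ at all times, almost surely.

We follow the potential $\Phi=G(\bar V(s))+cN\log W$ through an episode.

*Start.* Let $W^-$ be the total weight before line 2, and let $w_g$ be the normalized weights after it. By convexity,

$$\frac{W^-}{W}=\sum_{g}w_g\exp\frac{(V_g(s)/\epsilon)^N}{cN}\ \ge\ \exp\frac{(\bar V(s)/\epsilon)^N}{cN}\ \ge\ \exp\frac{G(\bar V(s))}{cN}.$$

So the episode starts with $\Phi\le cN\log W^-$.

*Each step.* By Lemma 2, $\Phi$ increases by at most $\Delta=G(\bar Q(s,a))-G(\bar V(s))$. This quantity is bounded, and it has nonpositive mean by Lemma 1.

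*End.* At a terminal state, $\bar V(s)=C(s)$. Hence $\Phi=G(1)C(s)+cN\log W$.

The total weight is initially 1. Summing over episodes gives

$$G(1)\,\mathrm{Reg}_C(K)+cN\log W_{\mathrm{final}}\le\sum_{\text{steps}}\Delta.$$

Since $W\ge x_f$, we also have

$$cN\log W_{\mathrm{final}}\ge-cN\log|\mathcal F|-\sum_{k=1}^K\big(V_f(s^k)/\epsilon\big)^N-cN\sum_{\text{steps}}\ell_f.$$

There are at most $KH$ steps. Combining the two inequalities and taking expectations proves (4).

Part (a) is the case $\epsilon=1$. In part (b), the sum in (4) is at most $Kp^{N/2}\le1$, and the denominator is $1+\frac N2\log(1/p)$. The claim follows from $2N+1\le5N/2$. ∎

**Proof of Theorem 2.**

*Upper bound.* Under the unfiltered policy, $V_f$ is a supermartingale for every $N$-conservative $f$. Hence $M\le Kp$. Next, apply (4) with $\epsilon^{-N}=1+NL/(eKp^N)$. The denominator equals $\lambda\ge1$, so

$$M\le\frac{Kp^N+NL/e+(2N+1)L}{\lambda}\le Kp^N+\frac{3NL}\lambda.$$

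*Lower bound.* Consider a one-step environment that fails with probability $p^N$ under every action. The critic $f\equiv p$ is $N$-conservative there, so $M\ge Kp^N$.

The main claim is the following. If $q\in[p,1)$ and $\eta:=8n^{-1/4}\le\frac14\min\{q,1-q\}$, then

$$M\ge\min\Big\{\frac{Kp^Nq^{1-N}}8,\ \frac{L}{64\log(1/q)}\Big\}.\tag{8}$$

*Step 1: The environments.* Actions lie on the circle $[0,1)$, and $\pi$ is uniform. Put $g=(p/q)^N$. From the initial state, every action leads with probability $1-g$ to a safe terminal state. Otherwise it leads to a uniformly random state $h\in[0,1)^n$.

Let $J_i(h)$ be the arc $[h_i,h_i+q)$ modulo 1. Any action at $h$ ends the episode. In environment $i\in\{1,\dots,n\}$, an action in $J_i(h)$ fails with probability $1/2$, and every other action is safe.

Let $f_i=p$ at the initial state, and let $f_i(h,a)=\mathbf 1\{a\in J_i(h)\}$. Then $V_{f_i}(h)=q$ and $gq^N=p^N$. So environment $i$ is admissible for the class $\{f_1,\dots,f_n\}$.

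Fix a learner. Let $\mathbb P$ be the law of the interaction when the environment has a uniformly random index $I$. Let $\mathbb P_0$ be the law in a reference environment, where every action at $h$ fails with probability $q/2$. Let $\Lambda_i^k$ be the likelihood ratio of the first $k-1$ episodes in environment $i$ against $\mathbb P_0$. Define

$$E_i^k=\{\Lambda_i^j\le\sqrt n\text{ for all }j\le k\},\qquad \alpha_k=\mathbb P(E_I^k).$$

Call episode $k$ a *hit* if it reaches some $h$ and the action there lies in $J_I(h)$. Call it a *miss* if it reaches some $h$ and is not a hit.

*Step 2: On $E_I^k$, the learner cannot avoid the arc.* Put $\omega_i=\Lambda_i^k\mathbf 1\{E_i^k\}/n$. Then $\mathbb E_0\sum_i\omega_i=\alpha_k$ and $\mathbb E_0\sum_i\omega_i^2\le n^{-1/2}$. A change of measure gives

$$\mathbb P(E_I^k,\text{ hit})=g\,\mathbb E_0\Big[\sum_i\omega_i\mathbf 1\{a\in J_i(h)\}\ \Big|\ \text{episode }k\text{ reaches some }h\Big].$$

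Both the conditioning event and $h$ are independent of $\omega$. Let $Y(t)=\sum_i\omega_i(\mathbf 1\{h_i\le t\}-t)$. For every $a$,

$$\sum_i\omega_i\big(\mathbf 1\{a\in J_i(h)\}-q\big)=Y(a)-Y\big((a-q)\bmod1\big).$$

Fix $\omega$, and let $\xi_i$ be independent uniform signs. Apply symmetrization, and then Doob's $L^2$ inequality with the $h_i$ in increasing order:

$$\mathbb E\sup_t|Y(t)|\le2\,\mathbb E\sup_t\Big|\sum_i\xi_i\omega_i\mathbf 1\{h_i\le t\}\Big|\le4\Big(\sum_i\omega_i^2\Big)^{1/2}.$$

Averaging over $\omega$ yields

$$\big|\mathbb P(E_I^k,\text{ hit})-gq\alpha_k\big|\le g\eta,\qquad \mathbb P(E_I^k,\text{ miss})\le g(1-q+\eta).\tag{9}$$

*Step 3: The event $E_I^k$ persists.* Let $X_k=\log(\Lambda_I^{k+1}/\Lambda_I^k)$. A hit that fails has $X_k=\log(1/q)$. A miss has $X_k=-\log(1-q/2)\le q$. In all other cases $X_k\le0$. By (9) and the inequality $1-q\le\log(1/q)$,

$$\mathbb E\big[X_k^+\mathbf 1\{E_I^k\}\big]\le\tfrac58\,gq\log(1/q)+\tfrac54\,gq(1-q)\le2gq\log(1/q).$$

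If $E_I^k$ does not hold, then $\sum_{j<k}X_j^+\mathbf 1\{E_I^j\}>L/2$. Markov's inequality therefore gives $\alpha_k\ge1/2$ whenever

$$k-1\le k_0:=\frac{L}{8gq\log(1/q)}.$$

By (9), each such episode fails with probability at least $\frac12g(q/2-q/4)=gq/8$. There are at least $\min\{K,k_0\}$ such episodes. This proves (8).

*Step 4: Choosing $q$.* If $p^{N-1}\ge1/e$, then $D\le Kp\le eKp^N\le eM$, and we are done. Otherwise put

$$t=\min\{\lambda,\ (N-1)\log(1/p)\}\ge1,\qquad q=e^{-t/(N-1)}.$$

Then $q\ge p$ and $1-q\ge1-e^{-1/(N-1)}\ge1/N$. The assumption on $n$ gives $\eta\le p/(4N)$, so (8) applies. We have

$$Kp^Nq^{1-N}=Kp^Ne^t\ge\min\{NL,Kp\},\qquad \frac{L}{\log(1/q)}=\frac{(N-1)L}t\ge\frac{NL}{2\lambda}.$$

Thus $M\ge\frac1{128}\min\{Kp,NL/\lambda\}$. Finally, $D\le Kp^N+\min\{Kp,NL/\lambda\}\le129M$. ∎

**Proof of Corollary 1.** Let $\delta=p/(2HN)$. At step $t\in\{1,\dots,H\}$, put $j=H-t+1$. Replace each element $\tilde f$ of the net by $f^+=\min\{1,\tilde f+(2j-1)\delta\}$. If $\tilde f$ is within $\delta$ of the $N$-conservative critic $f$, then

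$$\min\{1,\ f+2(j-1)\delta\}\le f^+\le f+2j\delta.$$

Every successor state $s'$ therefore has $V_{f^+}(s')\le\min\{1,V_f(s')+2(j-1)\delta\}$. By Minkowski's inequality and (1), the $L^N$ norm of $V_{f^+}(s')$ is at most $f^+(s,a)$. So $f^+$ is $N$-conservative. At initial states, $V_{f^+}^N\le(p+2H\delta)^N\le ep^N$. Now apply (4). ∎

**Proof of Theorem 3.** Actions are bits, $\pi$ is uniform, and the state is the string of actions taken so far. The environments are indexed by $\zeta\in\{0,1\}^H$. After $H$ steps, the episode ends safely if at least $5H/8$ of its actions agree with $\zeta$, and fails otherwise. Let $\mathcal F$ consist of the exact critics of these environments.

While both outcomes remain possible, the action that agrees with $\zeta$ has strictly smaller $Q_C^\pi$. During this time the best-of-2 filter disagrees with $\zeta$ only when both draws do, which has probability $1/4$. A failure requires more than $3H/8$ such steps. By Hoeffding's inequality, this has probability at most $e^{-H/32}$.

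Now draw $\zeta$ uniformly and fix the learner's randomness. Until its first safe episode, the learner plays a sequence of strings that does not depend on $\zeta$. By Hoeffding's inequality, each fixed string is safe with probability at most $e^{-H/32}$. Hence all $K$ episodes fail with probability at least $1-Ke^{-H/32}\ge1/2$. Some $\zeta$ therefore has $\mathbb E\,\mathrm{Reg}_C(K)\ge K/2$. ∎
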